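# A Truthful Approximation Scheme for Spectrum Auctions with a Fixed Number of Heterogeneous Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user often needs a certain amount of time on a single channel, anywhere inside a time window, while different channels are vacant at different times. For this market, Huang et al. proposed a truthful auction with approximation factor $6+4\sqrt2$. General techniques lower the factor to $2+\varepsilon$ for deterministic truthful auctions, and to $e/(e-1)+\varepsilon$ if incentives are ignored.

For every fixed number of channels and every fixed $\varepsilon>0$, we design a deterministic polynomial-time auction with approximation factor $1+\varepsilon$. It is truthful in both values and job lengths. Time windows are public, as in the original model. The vacancy patterns are arbitrary, and all numbers may be given in binary. If the number of channels is unbounded, we show that no polynomial-time approximation scheme exists unless P = NP. In that case our polynomial-time guarantee is $2+\varepsilon$.

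## I. Introduction

Auctions let a primary user lease idle spectrum to the secondary users who value it most. Many requests are flexible in time: a user may need two hours during an afternoon and accept them in several pieces, provided that all pieces lie on one channel. The supply is uneven, because the primary user occupies each channel at different times. The auctioneer must solve the resulting scheduling problem without knowing the users' true values or true lengths.

Huang, Sun, Li, Xu, Zhou and Huang [1] introduced this model. Their main result is the Per-Value Greedy auction, with approximation factor $6+4\sqrt2\approx11.66$. Better factors follow from general tools. The problem on one channel has an approximation scheme [2], [3], which can be made truthful by the method of [4]. Filling the channels one after another, as Chekuri and Gamzu do [5], then gives a deterministic truthful auction with factor $2+\varepsilon$. Without incentives, rounding a configuration LP on $M$ channels gives $(1-(1-1/M)^M)^{-1}+\varepsilon$ [6]. This is $4/3+\varepsilon$ for two channels and tends to $e/(e-1)+\varepsilon$. We know of no earlier approximation scheme for two heterogeneous channels, even without incentives.

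Our main contribution is the *Block Reservation* (BR) auction. It is deterministic, individually rational, and truthful in values and lengths when windows are public. It has approximation factor $1+\varepsilon$ and runs in time $L^{f(\varepsilon)M^5}$, where $L$ is the input length (Theorems 6, 9 and 10). For fixed $\varepsilon$, this is polynomial when $M$ is fixed and quasi-polynomial when $M$ is polylogarithmic. Some restriction on $M$ is necessary, since the problem is APX-hard when $M$ is unbounded (Theorem 11). For unbounded $M$ we recover the factor $2+\varepsilon$ (Theorem 12) but do not improve it.

Two difficulties have to be overcome. First, the channels share no useful scale of time: a short interval may contain all the vacancy of one channel and none of another. We delete a few jobs from an optimal allocation so that idle time appears wherever many windows overlap, and then subdivide the time axis according to this *idle time*. Second, lengths cannot simply be rounded, because a job may fit exactly. Yet the numbers stored by the algorithm should not depend on the reported lengths, or users could manipulate them. We show that a public set of numbers suffices if jobs are admitted in small groups.

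Section II gives the model. Section III establishes the structure of near-optimal allocations, and Section IV presents the auction. Section V treats markets with many channels. Section VI discusses related work, and Section VII concludes.

## II. Preliminaries

### A. Heterogeneous Spectrum Auction Model

As in [1], we consider one local market with $M$ channels and $N$ jobs, in which a channel serves one job at a time. The arrival times and deadlines cut the time axis into $Q<2N$ *slots*. Channel $i$ has $\Delta_i(\alpha)\ge0$ units of vacant time in slot $\alpha$.

A *range* is a set of consecutive slots. For a function $z$ on slots we write $z(X)=\sum_{\alpha\in X}z(\alpha)$.

### B. Spectrum Bidding Model

Job $j\in\{1,\dots,N\}$ has a public *window* $W_j$, which is the range between its arrival time and its deadline. It has a private length $t_j\ge1$ and a private rational value $v_j\ge0$. Time is measured in a public unit, so that lengths and vacancies are integers, written in binary.

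A *schedule* of a set of jobs gives each job $j$ one channel and amounts $x_j(\alpha)\ge0$, supported on $W_j$, with total $t_j$. On channel $i$, the amounts in slot $\alpha$ sum to at most $\Delta_i(\alpha)$. The rest of $\Delta_i(\alpha)$ is *idle*.

There is a reservation price $\eta\ge0$ per unit of time. Only *qualified* jobs, those with $v_j\ge\eta t_j$, may be served.

We use two classical facts.

- **Feasibility** [7]. Jobs fit on one channel with capacities $z(\alpha)$ if and only if $\sum_{j:W_j\subseteq X}t_j\le z(X)$ for every range $X$. In that case the earliest-deadline-first rule schedules them.
- **Davenport–Schinzel bound** [8]. A sequence over $d\ge1$ symbols with no two equal neighbours and no subsequence $a,b,a,b$ with $a\ne b$ has length at most $2d-1$.

### C. Economic Requirements and Design Target

A winner receives exactly its reported length. Its utility is $v_j$ minus its payment if this covers its true length, and minus its payment otherwise. Losers pay nothing.

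An auction is *truthful* if reporting the true pair $(v_j,t_j)$ is a dominant strategy. This includes the properties value-SP and time-SP of [1], as well as joint misreports. It is *individually rational* if a truthful job never has negative utility.

The *social efficiency* of a set $S$ is $v(S)=\sum_{j\in S}v_j$. Let OPT be its maximum over schedulable sets of qualified jobs. Given $\varepsilon\in(0,1]$, our target is social efficiency at least $\mathrm{OPT}/(1+\varepsilon)$.

## III. Structure of Near-Optimal Allocations

We modify a schedule in three stages, each of which deletes every job with small probability. The randomness appears only in the analysis. Put
$$\delta=\frac1{\lceil 12/\varepsilon\rceil},\qquad k=\frac4{\delta^2},\qquad C=10kM,\qquad g=k^{2/\delta},\qquad n=3N.$$
Let $\gamma$ be the largest power of two not exceeding $\delta/(160MC)$, and let $w=14C/\gamma$. Powers of two may have negative exponents.

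### A. Creating Idle Time

Fix a schedule $x$. For a job $j$, let $s_j$ be the $3k$-th largest of the numbers $x_h(W_j)$, where $h$ ranges over the jobs on the channel of $j$. Put $s_j=0$ if there are fewer than $3k$ such jobs, and let $m_j=\min(t_j,s_j)$. A *piece* of job $h$ is a pair $(h,\alpha)$ with $x_h(\alpha)>0$. Its volume is $x_h(\alpha)$.

**Lemma 1.** *Every job $j$ can claim total volume $m_j/2$ from the pieces in $W_j$ on its channel, so that it claims at most $m_j/(2k)$ from any one job and no piece is claimed beyond its volume.*

*Proof.* Fix a channel and form a network with the following arcs:

- from the source to each job $j$, with capacity $m_j/2$;
- from $j$ to each pair of jobs $(j,h)$, with capacity $m_j/(2k)$;
- from $(j,h)$ to each piece of $h$ in $W_j$, with infinite capacity;
- from each piece to the sink, with capacity equal to its volume.

It suffices to show that every finite cut has capacity at least $\sum_jm_j/2$.

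Let $Y$ be the set of pieces on the source side, and let $V$ be their total volume. They contribute $V$ to the cut. Let $A$ be the set of jobs $j$ for which fewer than $k$ jobs have a piece in $W_j$ outside $Y$. A job $j\notin A$ contributes at least $m_j/2$, either through its source arc or through $k$ arcs to pairs. It remains to prove $\sum_{j\in A}m_j\le2V$.

The jobs of $A$ whose pieces all lie in $Y$ have total length at most $V$. Let $A'$ be the rest of $A$, and choose for each job of $A'$ one of its pieces outside $Y$.

Consider the jobs of $A'$ whose windows contain a given slot $p$. If $k$ of them had their chosen pieces at or before $p$, the one that arrives first would have all $k$ pieces in its window. This contradicts the definition of $A$. The same holds after $p$, so each slot lies in fewer than $2k$ windows of $A'$.

By the definitions of $s_j$ and $A$, the pieces of $Y$ in $W_j$ have volume at least $2ks_j$ for each $j\in A'$. Summing gives $2k\sum_{j\in A'}s_j\le2kV$. Hence $\sum_{j\in A}m_j\le2V$. ∎

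The *head* of a scheduled job is the range from the first slot of its window to the first slot it uses. Its *tail* is the range from the last slot it uses to the last slot of its window. A job is *anchored* in a range $X$ if $X$ contains its head or its tail.

**Lemma 2.** *We can delete each job with probability at most $2\delta$ and reschedule the survivors so that the following holds. Let $\iota(\alpha)$ be the idle time in slot $\alpha$, summed over all channels. If the jobs of a set $J$ are anchored in a range $X$ and their windows share a slot, then*
$$\sum_{j\in J}\min(t_j,\lambda)\le C\lambda\qquad\text{for every }\lambda\ge\iota(X).\tag{1}$$

*Proof.* Delete each job independently with probability $\delta$. Every remaining job takes over the time that it claimed from deleted jobs in Lemma 1.

If $m_j>0$, the amount that $j$ claimed from deleted jobs has mean $\delta m_j/2$ and variance at most $\delta m_j^2/(4k)$. By Chebyshev's inequality, it is below $\delta m_j/4$ with probability at most $4/(\delta k)=\delta$. In that event we also delete $j$.

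A survivor now holds at least $t_j+\delta m_j/4$ units. In chronological order, it releases the first $\delta m_j/8$ units, keeps the next $t_j$, and releases the rest. It thus contributes at least $\delta m_j/8$ idle units to its head and as many to its tail. Different jobs contribute disjoint time, so
$$\sum_{j\in J}m_j\le 8\iota(X)/\delta\le8\lambda/\delta.\tag{2}$$

Let $p$ be a slot common to the windows of $J$. For any $s>0$, fewer than $6k$ jobs of $J$ on one channel satisfy $s_j<s\le t_j/2$. Indeed, in the original schedule each such job uses at least $s$ units at or before $p$, or at least $s$ units at or after $p$. If $3k$ were of the first kind, the one that arrives first would have $s_j\ge s$. The second kind is symmetric.

For every job,
$$\tfrac12\min(t_j,\lambda)\le m_j+\int_0^{\lambda/2}\mathbf 1[s_j<s\le t_j/2]\,ds.$$
Summing over $J$ and using (2) gives $\sum_{j\in J}\min(t_j,\lambda)\le16\lambda/\delta+6kM\lambda\le C\lambda$. ∎

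### B. Shrinking the Windows

A *pivot tree* is a rooted tree whose nodes are ranges. The root consists of all slots. Each node has a distinguished slot, its *pivot*, and its children are the nonempty ranges on the two sides of the pivot.

Let $I(j)$ be the smallest node containing $W_j$. Its pivot lies in $W_j$. We call $j$ an *upper job* for a node $I$ if $I(j)\supseteq I$. Since nodes are nested or disjoint,
$$W_j\cap I\neq\emptyset\ \text{ and }\ W_j\not\subseteq I\quad\Longrightarrow\quad I(j)\supsetneq I.\tag{3}$$

**Lemma 3.** *Starting from the schedule of Lemma 2, we can delete each job with probability at most $\delta$ and choose a pivot tree and ranges $W'_j\subseteq W_j$, called cores, such that:*

1. *the survivors can be scheduled inside their cores;*
2. *in each node $I$, at most $w$ slots are endpoints of cores of upper jobs for $I$.*

*Proof.* **The tree.** Give slot $\alpha$ the weight $\omega(\alpha)=\iota(\alpha)+1/Q$. The functions $\iota$ and $\omega$, and all heads and tails, refer throughout to the schedule of Lemma 2.

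Let $P$ be a power of two that is at least the total weight. Lay the slots on the real line as consecutive half-open intervals of lengths $\omega(\alpha)$, starting at a uniformly random point of $[0,P)$. The *scale* of a slot is the largest power of two, at most $P$, that has an integer multiple in the slot's interval. Let $\rho(X)$ be the largest scale in a range $X$.

Exactly one slot of $X$ has scale $\rho(X)$. This is because two odd multiples of a number have an even multiple between them, and at most one multiple of $P$ is covered. Moreover,
$$\omega(X)<2\rho(X),\tag{4}$$
since either $\rho(X)=P$ or $X$ covers no multiple of $2\rho(X)$.

Build the tree by taking the slot of largest scale as the pivot of each node. The scale at least halves from a node to its child. A slot adjacent to a node $I$ is the pivot of a proper ancestor, so its scale exceeds $\rho(I)$. Also $\rho(I(j))=\rho(W_j)$.

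Delete $j$ if $\omega(W_j)<\delta\rho(W_j)$. For this to happen, the smallest power of two exceeding $\omega(W_j)/\delta$ must be at most $P$ and have a multiple covered by $W_j$. This has probability at most $\delta$.

**The cores.** Consider a surviving job $j$. Write $\rho=\rho(I(j))$ and $\lambda=\gamma\rho$, and let $p$ be the pivot of $I(j)$.

If $t_j>\lambda$, call $j$ *large*. Its core runs from the slot of largest scale in its head to the slot of largest scale in its tail. The job already runs inside this core and is never moved.

Otherwise call $j$ *small*. A slot is *coarse* for the node $I(j)$ if its scale is at least $\lambda$. The core of $j$ runs from the first to the last coarse slot of $W_j$, so it contains $p$. By (4), a range without coarse slots has weight less than $\lambda$. Hence
$$\omega(W'_j)\ge\delta\rho-2\lambda\ge\delta\rho/2.\tag{5}$$

**Rescheduling the small jobs.** Process the nodes with children before parents. At a node $I$, with $\rho,\lambda,p$ as above, divide the small jobs with $I(j)=I$ into at most $2M$ classes. A class is determined by the channel and by whether the job receives at least half of its time at or before $p$.

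We treat a class for which it does. The other case is the mirror image. Evict the jobs of the class in order of nonincreasing arrival time, until the evicted length reaches $4C\lambda$ or no job remains. Let $z(\alpha)$ be the time that the whole class held before the eviction. We claim that the remaining jobs fit into $z$ inside their cores.

It suffices to check the feasibility condition for a range $X$ that is the union of the cores of a nonempty set $R$ of remaining jobs. Let $X^-$ and $X^+$ be the maximal, possibly empty, ranges of non-coarse slots immediately before and after $X$. The windows of $R$ lie in $X^-\cup X\cup X^+$. The evicted jobs arrive no earlier than those of $R$, so they held at least $2C\lambda$ units in $X^-\cup X$.

An evicted job or a job of $R$ that used $X^-$ is anchored in $X^-$. All these jobs have length at most $\lambda$, their windows contain $p$, and $\iota(X^-)<\lambda$. By (1), their total length is at most $C\lambda$. The same bound holds for the jobs of $R$ that used $X^+$. Therefore
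$$z(X)\ge\sum_{j\in R}t_j+2C\lambda-C\lambda-C\lambda,$$
which proves the claim. Rescheduling a class in this way does not decrease the idle time of any slot.

The total length evicted at $I$ is at most $2M(4C+1)\lambda\le\delta\rho/16$. We reinsert the evicted jobs one at a time, each into idle time of its core on a single channel, which may differ from its old channel. Once this is done, the processing of $I$ has three properties:

- it changes nothing outside $I$;
- it preserves the total idle time in $I$;
- it decreases the idle time of any range by at most $\delta\rho(I)/16$.

To see that reinsertion is possible, assume these properties for the nodes processed earlier, and consider an evicted job $j$. An earlier node inside $W'_j$ or disjoint from it did not change the total idle time in $W'_j$. Every other earlier node is a proper descendant of $I$ containing an endpoint of $W'_j$. There are at most two such nodes at each of the scales $\rho/2,\rho/4,\dots$, so together they removed at most $2\delta\rho/16$. Previous insertions at $I$ removed at most $\delta\rho/16$.

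We have $\iota(W'_j)\ge\omega(W'_j)-1$ and $1\le t_j\le\lambda\le\delta\rho/16$. By (5), the idle time now in $W'_j$ is at least
$$\delta\rho/2-1-3\delta\rho/16\ge\delta\rho/4\ge M\lambda.$$
Some channel therefore has room for $j$. This proves part 1.

**Counting endpoints.** Fix a node $I$. A core endpoint of a small upper job has scale at least $\gamma\rho(I)$, so it covers a multiple of $\gamma\rho(I)$. By (4), at most $2/\gamma$ slots of $I$ do so.

Suppose that a large upper job has a core endpoint in $I$. That endpoint has the largest scale in the job's head or tail, and the slots adjacent to $I$ have larger scale. Hence the job is anchored in $I$. Its length exceeds $\gamma\rho(I)$, and its window contains the pivot, the first slot or the last slot of $I$. Apply (1) with $\lambda=2\rho(I)$ for each of these three slots. This shows that there are at most $6C/\gamma$ such jobs. The number of endpoints is thus at most $2/\gamma+12C/\gamma\le w$. ∎

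### C. Rounding to Public Numbers

Let $D_i$ be the total vacancy of channel $i$. Let $\mathcal V_i$ be the set of numbers
$$\Delta_i(E)+\mu\,2^{\nu}/n^4,$$
where $E$ is a union of at most $k$ ranges, possibly empty, and $\mu,\nu$ are integers with $|\mu|\le n^6$ and $1\le2^\nu\le n^3(1+D_i)$. This set has size $L^{O(k)}$ and does not depend on any report.

**Lemma 4.** *Suppose that a set of jobs can be scheduled inside cores $W'_j$. We can delete each job with probability at most $3\delta$ and find a schedule $\bar x$ of the survivors inside their cores, together with a set of links. Each link joins two survivors on the same channel and is located at a slot of both cores. Call the connected components of survivors groups, and let $\varphi_i(\alpha)$ be the idle time of $\bar x$ on channel $i$. Then:*

1. *For each channel and range $e$, consider the links located in $e$ that involve a job whose core contains $e$. These links involve fewer than $k$ jobs in total.*
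2. *Every group has at most $g$ jobs.*
3. *Let $U$ be a union of groups, and let $e$ be a range that is inside or disjoint from each core of $U$. Let $\bar x_{U,i}(e)$ be the time used by $U$ in $e$ on channel $i$. Every number $u$ with $\bar x_{U,i}(e)\le u\le\bar x_{U,i}(e)+\varphi_i(e)$ can be raised to an element of $\mathcal V_i$ by adding at most $\varphi_i(e)/n$.*

*Proof.* We treat each channel separately and omit the index $i$. Let $x$ be the earliest-deadline-first schedule for the cores, with ties broken by job index. It is integral and has two further properties.

First, no two jobs are served in four increasing slots in the pattern $j,h,j,h$. Indeed, a job served strictly between two slots of another job has the higher priority.

Second, all but at most one of the jobs served in a slot finish there. Make the unfinished job, if there is one, the parent of the slot. Make the slot in which a job finishes the parent of that job. Finishing slots increase along parent pointers, so this defines a rooted forest. Its edges are the pairs $(j,\alpha)$ with $x_j(\alpha)>0$. The *level* of a job is the number of jobs among its proper ancestors.

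Let $\sigma_j$ be the $k$-th largest of the numbers $x_h(W'_j)$, or $0$ if the channel has fewer than $k$ jobs. Thus
$$\text{fewer than $k$ jobs $h$ have }x_h(W'_j)>\sigma_j.\tag{6}$$
We delete jobs in three ways:

- Delete each job independently with probability $\delta$.
- Delete $j$ if $\sigma_j>0$ and no job $h$ with $x_h(W'_j)\ge\sigma_j$ was deleted in the first way. This has probability at most $(1-\delta)^k\le\delta$.
- Delete all jobs whose level lies in one uniformly random residue class modulo $1/\delta$.

Link two survivors $j,h$ at slot $\alpha$ if $\min(x_j(\alpha),x_h(\alpha))>\max(\sigma_j,\sigma_h)$.

**Part 1.** Among the links in question, take one that minimizes $\min(x_j(\alpha),x_h(\alpha))$, and name its jobs so that $e\subseteq W'_j$. Every job involved in any of these links uses more than $\sigma_j$ units in $W'_j$. Now apply (6).

**Part 2.** Keep the forest edges $(j,\alpha)$ for which $j$ has a link at $\alpha$. By part 1 with $e=\{\alpha\}$, every slot then has degree less than $k$. Two jobs share at most one slot in a forest, so part 1 with $e=W'_j$ shows that every job also has degree less than $k$.

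The jobs on a downward path have consecutive levels. Such a path therefore has fewer than $1/\delta$ jobs and fewer than $2/\delta$ vertices. Each component, and hence each group, has size at most $k^{2/\delta}=g$.

**The schedule $\bar x$.** For each survivor $j$ with $\sigma_j>0$, choose a deleted job $h$ and a slot $\beta\in W'_j$ with $x_h(\beta)\ge\sigma_j/Q$. Job $j$ releases $\min(x_j(\alpha),\sigma_j)/n^3$ units in every slot $\alpha$ and takes the same total from the time of $h$ in $\beta$. This total is at most $Q^2x_h(\beta)/n^3\le x_h(\beta)/(2N)$.

So in each slot at most half of the time of deleted jobs is taken. The idle time in a slot is therefore at least the amount released there plus the amount taken there. With $j$ ranging over the survivors, we obtain
$$\varphi(\alpha)\ge\frac{\min(x_j(\alpha),\sigma_j)}{n^3},\qquad\sum_j|\bar x_j(\alpha)-x_j(\alpha)|\le\varphi(\alpha).\tag{7}$$
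Also, $n^3\varphi(\alpha)$ is an integer.

**Part 3.** Put $y=n^3\varphi(e)$. Call a survivor $j$ *heavy* at $\alpha\in e$ if $x_j(\alpha)>y$. By (7), a heavy job has $\sigma_j\le y$. Two jobs that are heavy at the same slot are therefore linked. Colour a slot red if it has a heavy job in $U$, and blue if it has a heavy job outside $U$. Since $U$ is a union of groups, no slot gets both colours.

Suppose that some slot is red, with heavy job $j\in U$. Then $e\subseteq W'_j$, so by (6) fewer than $k$ jobs are heavy anywhere in $e$. List the coloured slots in order, divide the list into maximal runs of one colour, and choose a heavy job from each run. The resulting sequence has no equal neighbours and no pattern $j,h,j,h$. By the Davenport–Schinzel bound there are at most $2k-3$ runs, and so fewer than $k$ red runs.

Let $E$ be the union of the ranges spanned by the red runs, with $E=\emptyset$ if no slot is red. A slot of $E$ is not blue, so (7) gives $0\le\Delta(\alpha)-\bar x_U(\alpha)\le Ny+2\varphi(\alpha)$. A slot of $e\setminus E$ is not red, so $\bar x_U(\alpha)\le Ny+\varphi(\alpha)$. Hence
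$$|u-\Delta(E)|\le(NQn^3+3)\,\varphi(e)\le n^5\varphi(e)/3.$$

If $\varphi(e)=0$, then $u=\Delta(E)\in\mathcal V$. Otherwise $y$ is a positive integer. Let $2^\nu$ be the largest power of two at most $y$, and put $q=2^\nu/n^4$. Then $\varphi(e)/(2n)<q\le\varphi(e)/n$. The integer $\mu=\lceil(u-\Delta(E))/q\rceil$ satisfies $|\mu|\le2n^6/3+1\le n^6$. So $\Delta(E)+\mu q$ is the required element. ∎

## IV. Near-Optimal Auction Mechanism Design

The BR auction optimizes exactly over a restricted family of winner sets and charges critical values. Put
$$b=(2w+1)Mkg,\qquad K=2w+4b+3.$$

### A. Spectrum Allocation Mechanism

A *state* consists of:

- a nonempty range $I$ and a pivot $p\in I$;
- a partition $\Pi$ of $I$ into at most $K$ ranges, called *blocks*, one of which is $\{p\}$;
- a *reservation* $r_{i,e}\in\mathcal V_i\cap[0,\Delta_i(e)]$ for each channel $i$ and block $e$;
- a pointer $\ell\in\{0,\dots,N\}$ and a set $B$ of at most $K$ jobs.

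Job $j$ is *open* in the state if $W_j\subseteq I$, $j\notin B$, and either $p\notin W_j$ or $j>\ell$. The set of states does not depend on the reports. Three moves are allowed.

**Stop.** There is no successor.

**Admit.** Choose a nonempty set $G$ of at most $K$ open qualified jobs. Choose a successor state with the same $I,p,\Pi$ and with reservations $r'$. Every job open in the successor must be currently open and outside $G$. There must be an assignment of $G$ to channels, and amounts $y_{j,e}\ge0$ on the blocks $e\subseteq W_j$, such that
$$\sum_e y_{j,e}=t_j\quad(j\in G),\qquad r_{i,e}+\sum_{j\in G\text{ on channel }i}y_{j,e}\le r'_{i,e}\quad\text{for all }i,e.\tag{8}$$

**Split.** Choose one successor state for each nonempty side of $p$ in $I$. Its partition must refine $\Pi$ on that side, and its open jobs must be currently open. Its reservations must satisfy $\sum_{e'\subseteq e}r'_{i,e'}\ge r_{i,e}$ for each channel $i$ and each old block $e$ on that side.

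A *derivation* from a state is a move followed by a derivation from each successor. A set of jobs is *derivable* if it is the set admitted by a derivation from a state whose range contains all slots and whose reservations are zero.

> **Algorithm 1: BR allocation**
>
> 1. Give a set $S$ the score $\big(v(S),\sum_{j\in S}2^{-j}\big)$, and compare scores lexicographically.
> 2. Order the states by the size of their range, and then by their number of open jobs.
> 3. For each state in this order, try all moves and store a derivation of largest score.
> 4. Return the derivable set of largest score, scheduled as in Lemma 5.

**Lemma 5.** *A derivation from a state admits only open jobs, each at most once. These jobs can be scheduled so that at least $r_{i,e}$ units stay idle on each channel $i$ in each block $e$.*

*Proof.* We use induction on the derivation. For Stop, the claim follows from $r_{i,e}\le\Delta_i(e)$.

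For Admit, the successor admits no job of $G$ and leaves $r'_{i,e}$ units idle. Place the amounts $y_{j,e}$ in this idle time. Any position in $e$ is valid because $e\subseteq W_j$, and (8) leaves $r_{i,e}$ units.

For Split, the successors use disjoint jobs and disjoint slots, and neither uses the pivot. Their reservations cover those of the other blocks. ∎

Scores therefore add along a derivation, and Algorithm 1 finds the unique derivable set of largest score.

**Theorem 6.** *The approximation factor of the BR auction is at most $1+\varepsilon$.*

*Proof.* Apply Lemmas 2, 3 and 4 to an optimal schedule. Each job survives with probability at least $1-6\delta\ge1/(1+\varepsilon)$. Fix an outcome in which the survivors have value at least $\mathrm{OPT}/(1+\varepsilon)$. We show that this set is derivable. From now on, groups and upper jobs consist of survivors.

For a node $I$ of the pivot tree, let $U(I)$ be the union of the groups that contain an upper job for $I$. Let $U^-(I)$ be the corresponding set for the parent of $I$, or the empty set if $I$ is the root. Let $B(I)$ consist of the jobs $j\in U(I)$ with $W_j\subseteq I$ whose group has at least two jobs.

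**The size of $B(I)$.** By Lemma 3, $I$ can be cut into at most $2w+1$ ranges, each inside or disjoint from the core of every upper job. By Lemma 4(1), the links located in $I$ that involve an upper job involve at most $(2w+1)Mk$ jobs.

The group of every $j\in B(I)$ contains such a link. If $j$ is upper, take any link of $j$. Otherwise take a shortest path of links from $j$ to an upper job. By (3), applied along the path, all jobs before the last have windows inside $I$. So the last link is located in $I$. Lemma 4(2) now gives $|B(I)|\le b$.

**The partitions.** Mark the pivot of $I$ and every slot of $I$ that is a core endpoint of a job of $U(I)$. By (3), such a job is upper or belongs to $B(I)$. So at most $w+2b+1$ slots are marked.

Let $\Pi(I)$ consist of the marked slots, as single blocks, and the maximal unmarked ranges. It has at most $K$ blocks, each inside or disjoint from every core of $U(I)$. Since $U(I)$ grows from a node to its child, the child's partition refines the parent's.

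**The moves.** A group in $U(I)\setminus U^-(I)$ contains a job with $I(j)=I$ and no job with $I(j)\supsetneq I$. By (3) and connectivity, all its windows lie inside $I$. Hence $U(I)\setminus U^-(I)$ consists of $B(I)\setminus U^-(I)$, which is a union of groups, and of one-job groups whose windows contain the pivot.

We enter node $I$ with its pivot, the partition $\Pi(I)$, $\ell=0$ and $B=B(I)\cap U^-(I)$. We then make these moves:

1. Admit $B(I)\setminus U^-(I)$, if it is nonempty, and set $B=B(I)$.
2. Admit the new one-job groups $\{j\}$ in increasing order of $j$, setting $\ell=j$ each time.
3. Split into the children of $I$, or Stop if there are none.

Each admitted job is open before its move and closed afterwards. No job is reopened, because for a child $I'$ we have $B(I')\cap U(I)=\{j\in B(I):W_j\subseteq I'\}$. Every survivor $j$ is admitted at $I(j)$ or at an ancestor.

**The reservations.** Consider a state reached after $\tau$ moves from the root. Let $U$ be the set admitted by these moves, which is a union of groups contained in $U(I)$. We maintain numbers $r_i(\alpha)$ for $\alpha\in I$ such that
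$$\bar x_{U,i}(\alpha)\le r_i(\alpha)\le\bar x_{U,i}(\alpha)+\frac{\tau}{n}\,\varphi_i(\alpha),\tag{9}$$
and we put $r_{i,e}=r_i(e)$. Initially all these numbers are zero. Any path reaches a state after at most $N+Q\le n$ moves, so (9) implies $0\le r_{i,e}\le\Delta_i(e)$.

At each move, first add the amounts $\bar x_j(\alpha)$ of the newly admitted jobs, if any. Then, for each channel $i$ and each block $e$ of a successor, raise $r_i(e)$ to an element of $\mathcal V_i$ by Lemma 4(3). Spread the increase over $e$ in proportion to $\varphi_i$. This preserves (9).

Condition (8) holds with $y_{j,e}=\bar x_j(e)$, because every block used by $j$ lies inside its core. The Split condition holds because the numbers $r_i(\alpha)$ never decrease. So the survivors form a derivable set. ∎

### B. Payment Calculation

Fix the reports of all jobs other than $j$. Let $\mathcal F_0$ be the family of derivable sets without $j$. It contains the empty set and does not depend on the report of $j$. Let $\mathcal F_1(t)$ be the family of derivable sets containing $j$ when $j$ is qualified and reports length $t$. Define
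$$c_j(t)=\max\Big\{\eta t,\ \max_{S\in\mathcal F_0}v(S)-\max_{S\in\mathcal F_1(t)}v(S\setminus\{j\})\Big\},$$
with $c_j(t)=\infty$ if $\mathcal F_1(t)$ is empty. A winner that reports length $t$ pays $c_j(t)$.

The first inner maximum is found by running Algorithm 1 with $j$ disqualified. The second is found by giving $j$ a value larger than both $\eta t$ and the sum of all other values.

**Lemma 7.** *If job $j$ reports length $t$, it wins with every bid above $c_j(t)$ and loses with every bid below $c_j(t)$.*

*Proof.* With a bid above $c_j(t)$, the job is qualified and the best set in $\mathcal F_1(t)$ has larger value than every set in $\mathcal F_0$. With a bid below $c_j(t)$, either the job is not qualified or the best set in $\mathcal F_0$ has larger value than every set in $\mathcal F_1(t)$. ∎

### C. Theoretical Analysis of the BR Auction

**Lemma 8.** *The critical value $c_j(t)$ is nonnegative and nondecreasing in $t$.*

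*Proof.* Once $j$ is qualified, its length enters a derivation only through (8), in the move that admits $j$. If the length decreases, we can scale down the amounts $y_{j,e}$ and keep all states. Thus $\mathcal F_1(t')\subseteq\mathcal F_1(t)$ for $t\le t'$. The term $\eta t$ is nonnegative and nondecreasing. ∎

**Theorem 9.** *With public windows, the BR auction is individually rational and truthful in values and lengths.*

*Proof.* By Lemma 7, a truthful job has utility $\max\{0,v_j-c_j(t_j)\}$. A losing report gives utility $0$. A winning report with length $t\ge t_j$ gives $v_j-c_j(t)\le v_j-c_j(t_j)$, by Lemma 8. A winning report with length $t<t_j$ gives $-c_j(t)\le0$. ∎

**Theorem 10.** *The BR auction, including payments, runs in time $L^{f(\varepsilon)M^5}$, where $f(\varepsilon)=2^{O(\varepsilon^{-1}\log(2/\varepsilon))}$. This is polynomial for fixed $M$ and $\varepsilon$.*

*Proof.* A state is described by $O(K)$ slots and jobs and by at most $MK$ numbers, each from a set of size $L^{O(k)}$. So there are $L^{O(MKk)}$ states. A move is described by at most two successors and at most $K$ jobs with their channels. Given these choices, (8) is a transportation problem. Algorithm 1 is run at most $2N+1$ times. Finally, $w=O(M^3k^2/\delta)$, so $MKk=O(M^5k^4g/\delta)$. ∎

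## V. Markets with Many Channels

We first show that the restriction on $M$ cannot be removed. The reduction adapts the filler jobs of Lenstra, Shmoys and Tardos [9], using windows to control which channels a job can use.

**Theorem 11.** *There is a constant $\varepsilon_0>0$ such that, when $M$ is part of the input, approximating OPT within $1+\varepsilon_0$ is NP-hard. This holds even if $\eta=0$, all values are $1$, and all lengths are $1$ or $4$.*

*Proof.* An instance of three-dimensional matching consists of triples from $A_1\times A_2\times A_3$, where the three sets are disjoint and have size $q$. Petrank [10] proved that there is a constant $\theta>0$ for which it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\theta)q$ disjoint triples. This holds when each element occurs in a bounded number of triples. We may assume that each element occurs at least once and that $A_1=\{1,\dots,q\}$.

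Create unit slots in the following order: $\alpha_1,\dots,\alpha_q$, then one slot for each element of $A_2\cup A_3$, then $\beta_1,\dots,\beta_q$. The channel of a triple $(a,a',a'')$ is vacant exactly in $\alpha_a$, $\beta_a$ and the slots of $a'$ and $a''$.

Each element of $A_2\cup A_3$ has a job of length $1$ whose window is its own slot. An element $a\in A_1$ that occurs in $d_a$ triples has $d_a-1$ *fillers* of length $4$, with window from $\alpha_a$ to $\beta_a$. Such a filler fits only on channels with first coordinate $a$, and it uses the whole channel. There are $N=M+q=O(q)$ jobs.

If $q$ disjoint triples exist, all jobs can be served. Conversely, suppose that a schedule omits $u_1$ fillers and $u_2$ other jobs. Then $q+u_1$ channels have no filler, and they serve $2q-u_2$ jobs, at most two each. So at least $q-u_1-u_2$ channels serve two jobs. Their triples have distinct second coordinates and distinct third coordinates.

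Every $a\in A_1$ has a channel without a filler. Discarding at most $u_1$ of our triples therefore makes the first coordinates distinct too. This leaves at least $q-2(u_1+u_2)$ disjoint triples. In a negative instance, every schedule thus omits at least $\theta q/2=\Omega(N)$ jobs. ∎

For completeness, we derive the guarantee that the method of Chekuri and Gamzu [5] gives for any number of channels.

**Theorem 12.** *For fixed $\varepsilon$, public windows and arbitrary $M$, there is a deterministic, individually rational, truthful polynomial-time auction with approximation factor $2+\varepsilon$.*

*Proof.* Run Algorithm 1 on one channel at a time, disqualifying the winners of earlier rounds. Until job $j$ wins, the execution agrees with the execution in which $j$ is disqualified. Its critical value is therefore the minimum, over the rounds of that execution, of the critical values of Lemma 7. This minimum is nonnegative and nondecreasing in the length. Charging it gives truthfulness and individual rationality as in Theorem 9.

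Let $S_i$ be the winners on channel $i$, let $S$ be their union, and let $O_i$ be the jobs on channel $i$ in an optimal schedule. The set $O_i\setminus S$ is available in round $i$, so $v(O_i\setminus S)\le(1+\varepsilon)v(S_i)$. Summing over $i$ gives $\mathrm{OPT}\le(2+\varepsilon)v(S)$. ∎

## VI. Literature Reviews

The model and the two forms of truthfulness come from Huang et al. [1]. Sun et al. [11] later studied spectrum auctions with spatial reuse and stated a guarantee of $1-1/e$. Their requests are fixed intervals, and they left flexible windows for future work.

On one channel, winner determination is preemptive weighted throughput maximization. Lawler [2] gave a pseudo-polynomial algorithm, and Pruhs and Woeginger [3] gave a fully polynomial approximation scheme. On several channels it is a separable assignment problem in the sense of Fleischer et al. [6]. For non-migratory scheduling on unrelated machines, Karakostas and Kolliopoulos also obtain a guarantee of $1-1/e-\varepsilon$ (see [12, Section 1.2]). Megow and Zondervan [13] recently determined the loss from forbidding migration on identical machines.

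Briest, Krysta and Vöcking [4] developed monotone approximation schemes, including one for generalized assignment with a fixed number of bins. Our problem reduces to packing one bin per channel when all windows coincide. Optimizing exactly over a restricted family of outcomes is the maximal-in-range approach, used for multi-unit auctions by Dobzinski and Nisan [14].

The closest scheduling technique is that of Hyatt-Denesik, Rahgoshay and Salavatipour [15]. They combine a randomly shifted subdivision of time, trimming of windows and dynamic programming. Their scheme is for unweighted non-preemptive jobs, with a fixed number of identical machines and a fixed number of distinct lengths. We use the same general plan, but subdivide by the idle time created in Lemma 2 and move small jobs between channels. Deleting one residue class of levels in Lemma 4 is Baker's technique [16].

## VII. Conclusion

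For any fixed number of heterogeneous channels, we reduced the approximation factor of the truthful auction of [1] from $6+4\sqrt2$ to $1+\varepsilon$. The new auction is deterministic and runs in polynomial time for fixed $\varepsilon$, although its exponent is far too large for practical use.

Three questions remain. The first is whether a deterministic truthful polynomial-time auction can beat the factor $2$ when the number of channels is unbounded. The second is whether the factor $1+\varepsilon$ is possible when windows are also private. The third is whether the running time can be reduced to $F(M,\varepsilon)\,L^{O(1)}$ for some function $F$.
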